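# The minimax rate of two-sample testing for low-rank random graphs of differing sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks are observed, on $n$ and $m$ vertices, with no correspondence between their vertices. How far apart must their generating models be before a test can tell them apart? For generalized random dot product graphs of rank $d$ we determine the answer in cut distance, up to constant factors. For comparable sizes, $d\ge3$ and average degree of order $D\ge\log n$, it is
$$n^{-3/(2d)}+\big\{D\log(e+n^{3/d}/D)\big\}^{-1/2}.$$
We find the rate for every rank, for $n\le m\le n^{2-\eta}$, and for unrelated sparsity levels. The latent distributions need not be smooth, and their eigenvalues may be negative or repeated. The unknown alignment between the two latent spaces turns out to cost nothing in the rate. The proof rests on a two-way reduction between a random graph and an i.i.d. sample with Gaussian errors, and on a kernel test that uses approximate symmetries of the model to lower its own variance.

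## 1 Introduction

Brain networks, social networks and other relational data are often collected in order to be compared. For two Euclidean samples there are nonparametric tests that are consistent against every alternative (Gretton et al., 2012). There is also a minimax theory, which says how large a difference must be before it can be detected. For networks on a common, labelled vertex set, such a theory was developed by Ghoshdastidar et al. (2020).

Many pairs of networks have no common vertex set and differ in size and density. Tang et al. (2017) and Agterberg, Tang and Priebe (2020) model such a pair as low-rank random graphs with latent distributions $F$ and $G$, and they give consistent tests of
$$H_0:\ F\text{ and }G\text{ agree up to the nonidentifiability of the model}.$$
Consistency does not say which differences can be detected at given sizes. Nor does it say whether sparsity, unequal sizes and repeated eigenvalues are obstacles for all tests or only for those proposed. We answer these questions.

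- We determine the minimax separation in cut distance, up to constants, as a function of both sizes, both sparsity levels and the rank (Theorem 3.1).
- We show that negative and repeated eigenvalues are statistically free. The lower bound holds even when the alignment is known, and our test attains it without that knowledge.
- We show that a graph of average degree $D\ge\log n$ can be turned into an i.i.d. sample of linearly transformed latent positions with isotropic Gaussian errors, and we prove a converse (Theorem 3.2).
- We find the degree at which sparsity stops mattering. For comparable sizes it is $n^{3/d}$ if $d\ge3$, and $n/\log n$ if $d\le2$ (Corollary 3.3).

The closest work is Agterberg, Tang and Priebe (2020), whose model and null hypothesis we adopt. They assume $m\asymp n$ and $D\gg\log^4n$. Under the null they bound the Wasserstein distance between the aligned embeddings by $(\log n/n)^{1/d}+\log n/\sqrt D$. For $d\geq3$ the optimal test resolves differences smaller than both terms, and the gain over the first is polynomial in $n$.

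Section 2 gives the definitions. Section 3 states the results and relates them to earlier work, and Section 4 discusses what remains open. All proofs are in Appendix A.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters $d,\lambda,\eta,\gamma$ introduced below, as do the constants in $\asymp$ and $\gtrsim$. We always take $n$ sufficiently large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $W_1$ for the 1-Wasserstein distance. For a function $u$ on $\mathbb R^d$, $\hat u$ is its Fourier transform and $u_h=h^{-d}u(\cdot/h)$.

## 2 Preliminaries

Fix $p\ge1$ and $q\ge0$. Put $d=p+q$ and $J=\mathrm{diag}(I_p,-I_q)$.

**Definition 2.1** (Rubin-Delanchy et al., 2022). A compactly supported distribution $F$ on $\mathbb R^d$ is *admissible* if $x^\top Jy\in[0,1]$ for all $x,y$ in its support. Let $\alpha\in(0,1]$. We write $\mathbf A\sim\mathrm{GRDPG}(F,n,\alpha)$ if $X_1,\dots,X_n$ are i.i.d. from $F$ and, given them, each pair $i<j$ is joined independently with probability $\alpha X_i^\top JX_j$.

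Stochastic blockmodels, their degree-corrected and mixed-membership versions, and all finite-rank graphons have this form. Write $F\simeq G$ if $G$ is the image of $F$ under a matrix $Q$ with $Q^\top JQ=J$. Equivalent distributions generate the same random graphs.

**Definition 2.2.** The class $\mathcal F(\lambda)$ consists of the admissible $F$ for which every eigenvalue of $\Sigma J$ has modulus at least $\lambda$. Here $\Sigma=\mathbb E_FXX^\top$.

Diagonalizing $\Sigma^{1/2}J\Sigma^{1/2}$ shows that each $F\in\mathcal F(\lambda)$ has an equivalent *canonical form* in which $\Sigma$ is diagonal, with entries in $[\lambda,1]$. Its support lies in the ball of radius $\lambda^{-1/2}$, because $\lambda|x|^2\le\mathbb E(x^\top JX)^2\le1$.

We measure the difference between two models in the standard metric of graph limit theory (Lovász, 2012).

**Definition 2.3.** The *cut distance* is
$$\delta_\square(F,G)=\inf_\pi\sup_{S,T}\Big|\int_{S\times T}(x^\top Jx'-y^\top Jy')\,d\pi(x,y)\,d\pi(x',y')\Big|,$$
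where $\pi$ ranges over the couplings of $F$ and $G$, and $S,T\subset\mathbb R^{2d}$ are measurable.

We observe independent graphs $\mathbf A^{(1)}\sim\mathrm{GRDPG}(F,n,\alpha)$ and $\mathbf A^{(2)}\sim\mathrm{GRDPG}(G,m,\beta)$, with $F,G\in\mathcal F(\lambda)$. The signature and the sparsity factors are known. We test
$$H_0:F\simeq G\qquad\text{against}\qquad H_A(\varepsilon):\delta_\square(F,G)\ge\varepsilon.$$
Fix $\gamma\in(0,1)$. The *minimax separation* $\varepsilon^*$ is the infimum of those $\varepsilon$ for which some test, possibly randomized, has worst-case type I and type II errors summing to at most $\gamma$.

### 2.1 A Kernel Estimator

Our test first converts the graphs into samples $Z_i\sim\mu*N(0,\sigma_1^2I)$ and $Z_i'\sim\mu'*N(0,\sigma_2^2I)$, where $\mu$ and $\mu'$ have bounded support. For an invertible matrix $M$, let $\mu_M$ be the law of $M^{-1}Y$ when $Y\sim\mu'$.

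Fix an even Schwartz function $\phi$ such that $\hat\phi(t)=1$ for $|t|\le1$ and $\hat\phi(t)=0$ for $|t|\ge2$. For a bandwidth $h$, put $k(z,y)=\psi(y-z)$ and $k_M(z,y)=\psi^M(y-M^{-1}z)$, where
$$\hat\psi(t)=\hat\phi(ht)e^{\sigma_1^2|t|^2/2},\qquad\hat\psi^M(t)=\hat\phi(ht)e^{\sigma_2^2|M^{-\top}t|^2/2}.$$
Let $\hat\delta_M$ be the average of $k(Z_i,\cdot)$ minus the average of $k_M(Z_i',\cdot)$. It is unbiased for
$$\delta_M=(\mu-\mu_M)*\phi_h.$$

Let $\mathbb B$ be a centred ball of large constant radius, and write $\langle u,v\rangle_w=\int_{\mathbb B}uvw$ for a weight $w\ge0$. If $\hat\delta_M^{(1)}$ and $\hat\delta_M^{(2)}$ use disjoint parts of the data, then $\langle\hat\delta^{(1)}_M,\hat\delta^{(2)}_M\rangle_w$ is unbiased for $\|\delta_M\|_w^2$. This is the squared maximum mean discrepancy between $\mu$ and $\mu_M$ for the kernel $\langle\phi_h(\cdot-x),\phi_h(\cdot-x')\rangle_w$.

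## 3 Optimal Hypothesis Testing

Write $D_1=n\alpha$ and $D_2=m\beta$. These are the orders of the two average degrees.

**Assumption 1.** For a fixed $\eta\in(0,1)$, we have $n\le m\le n^{2-\eta}$.

**Assumption 2.** We have $D_1\ge\log n$ and $D_2\ge\log m$.

No relation between $D_1$ and $D_2$ is required. Define
$$\Psi(D,K)=K^{-1/d}+\frac1{\sqrt{D\log(e+K^{2/d}/D)}}$$
and
$$r=n^{-1/2}+\Psi(D_1,\,n\sqrt m)+\Psi(D_2,\,m\sqrt n).$$

**Theorem 3.1.** *Under Assumptions 1 and 2, $\varepsilon^*\le Cr$. There is a constant $\lambda_0(d)>0$ such that, if $\lambda\le\lambda_0(d)$, then also $\varepsilon^*\ge cr$.*

The condition $\lambda\le\lambda_0(d)$ only ensures that the class is large enough to be nonparametric. Both bounds rest on the following comparison of experiments.

**Theorem 3.2.** *Let $D=n\alpha\ge\log n$.*

*(a) There is a randomized map from graphs on $n$ vertices to $2\lfloor n/6\rfloor$ points of $\mathbb R^d$ with the following property. Let $F\in\mathcal F(\lambda)$ be canonical and $\mathbf A\sim\mathrm{GRDPG}(F,n,\alpha)$. Then the law of the output is within total variation distance $\gamma$ of a mixture, over matrices $L$, of i.i.d. samples of*
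$$LX+N(0,\sigma^2I),\qquad X\sim F,\qquad\sigma^2=\frac C{\min\{D,\ n^{1/2+2/\max(d,4)}\}}.$$
*Every $L$ in the mixture satisfies $\|L\|\le C$ and $\|L^\top JL-J\|\le n^{-1/2}$.*

*(b) There is a ball $\mathcal K\subset\mathbb R^d$ on which every distribution is admissible, and a randomized map with the following property. For $F$ supported on $\mathcal K$, the map turns $n$ independent copies of $X+N(0,(c/D)I)$, $X\sim F$, into a graph whose law is within $o(1)$ of $\mathrm{GRDPG}(F,n,\alpha)$ in total variation, uniformly in $F$.*

Substituting $m\asymp n$ into Theorem 3.1 gives the following.

**Corollary 3.3.** *In the setting of Theorem 3.1, let $m\asymp n$, $\lambda\le\lambda_0(d)$ and $D=\min(D_1,D_2)$. Then*
$$\varepsilon^*\asymp\begin{cases}n^{-1/2}+(D\log n)^{-1/2},&d\le2,\\[2pt]n^{-3/(2d)}+\{D\log(e+n^{3/d}/D)\}^{-1/2},&d\ge3.\end{cases}$$
*The dense rate is attained if and only if $D\gtrsim n/\log n$ when $d\le2$, and if and only if $D\gtrsim n^{3/d}$ when $d\ge3$.*

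### 3.1 Interpretation

*Comparison is easier than estimation.* For $d\ge3$, a model cannot be estimated in cut distance faster than $n^{-1/d}$, even from exact latent positions. This follows from Lemma A.5 and the minimax lower bound for $W_1$ (see Niles-Weed and Berthet, 2022). Two dense networks can nevertheless be compared at resolution $n^{-3/(2d)}$. At rank three this is the parametric rate.

*A larger second network helps.* For dense graphs the rate is $n^{-1/2}+(n\sqrt m)^{-1/d}$. For $d\ge4$ it improves throughout the range of Assumption 1. Subsampling to equal sizes therefore loses a factor $(m/n)^{1/(2d)}$.

*Embedding error is not the limit.* A spectral embedding locates a latent position to within about $D^{-1/2}$. When $D$ is polynomially below $n^{3/d}$, the optimal test detects differences smaller than this by a factor $\sqrt{\log n}$. At degree $\log n$ the rate is $1/\log n$.

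*Alignment is free.* We prove the lower bound for an observer who sees noisy latent positions from both graphs in one coordinate system. The upper bound needs no common coordinates, and it holds for every signature and every pattern of multiplicities.

### 3.2 Searching over Alignments

When eigenvalues repeat, polynomially many alignments may remain plausible. A union bound over them loses a factor $(\log n)^{1/(2d)}$. We remove this loss as follows.

The variance of the optimal statistic comes from small regions of mass about $1/m$. These are heavy enough to produce coincidences between the samples, but too light to be located reliably. Suppose that the plausible alignments send such a region to $N$ separate places. Those places then carry about the same mass, so we have $N$ chances to notice the region and downweight it. Suppose instead that they send it to few places. Then, by linearity, there are few alignments to distinguish on the union of all such regions. Lemma A.3 makes this trade-off quantitative.

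**Algorithm 1** (exact definitions are in Section A.1).

1. Convert each graph into a noisy sample by Theorem 3.2(a).
2. From a net of matrices that nearly preserve $J$, discard those that fail a rough comparison of the samples. Reject if none remains.
3. At each dyadic bandwidth, build a weight by pooling the larger sample over a few remaining matrices.
4. Add the weighted discrepancies of Section 2.1 over bandwidths. Reject if the minimum over the remaining matrices exceeds $Cr^2$.

### 3.3 Relation to Previous Results

Tang et al. (2017) treat dense graphs with distinct positive eigenvalues. Agterberg, Tang and Priebe (2020) allow sparsity and arbitrary signs and multiplicities. Neither paper gives a lower bound. Lei (2021) and Levin and Levina (2019) bound the error of estimating the latent distribution. Klopp and Verzelen (2019) find minimax rates for estimation in cut distance, and Abbe, Li and Sly (2023) obtain consistent estimation at bounded degree.

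The optimality results for unmatched graphs that we know of concern narrower alternatives. Ghoshdastidar et al. (2017) and Shao et al. (2022) separate the hypotheses by a prescribed statistic or motif. Dan (2026) treats an Erdős–Rényi null against a planted partition. Nguen, Madrid Padilla and Amini (2024) give a consistent test within blockmodels. To our knowledge, Theorem 3.1 is the first minimax rate for the full nonparametric low-rank problem.

Alyakin et al. (2020) observed that embeddings of graphs of different sizes carry different noise, and they proposed adding noise to match the asymptotic covariances. Theorem 3.2(a) achieves this for the joint law of the whole output, in total variation.

We borrow several ideas from the i.i.d. literature.

- The exponent $3/(2d)$ appears, up to logarithms, in Do Ba et al. (2011), for equal Euclidean samples with no noise and no alignment.
- The quantity $n\sqrt m$ is from Bhattacharya and Valiant (2015). Our lower bound adapts the heavy and light cells used there and in Batu et al. (2013).
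- Downweighting heavy regions with an independent sample follows Diakonikolas and Kane (2016).
- A gain of $\sqrt{\log n}$ over the noise level was found for binomial mixtures by Vinayak et al. (2019).
- Reductions through nearly positive signed kernels are studied by Lou, Bresler and Pananjady (2024).

For testing curves up to a shift, the upper bound of Collier (2012) carries a logarithmic factor of the kind that we remove here.

## 4 Discussion

Theorem 3.1 shows which features of the problem limit every test. Rank, the two sizes and the two degrees do. Signs and multiplicities of eigenvalues do not. The theorem also holds for the $L^1$ distance between graphons, which dominates the cut distance and satisfies (A.1) below.

Our test is designed to attain the rate. It searches a net of $n^{C}$ matrices and its threshold involves unspecified constants, so a practical version remains to be found. We do not treat $m>n^{2-\eta}$, degrees below $\log n$, or eigenvalues tending to zero. We also do not derive a limiting null distribution.

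## A Proofs of Main Results

We first state six lemmas. Sections A.1 and A.2 prove Theorem 3.1, Section A.3 proves Theorem 3.2, and Section A.4 proves the lemmas.

Lemmas A.1–A.4 use the setting of Section 2.1. The measures $\mu,\mu'$ are supported in a ball of radius $C$, all alignment matrices satisfy $\|M\|,\|M^{-1}\|\le C$, and $W(M)=W_1(\mu,\mu_M)$. The following quantities depend on a *level* $j\ge0$, which we usually suppress.

| Notation | Definition |
|---|---|
| $h$, $\bar h$ | $2^{-j}$, $\max(h,\sigma_2)$ |
| $\kappa$, $\nu$ | $\min(m,h^{-d})$, $h^{-d}/\kappa$ |
| $\Lambda_i$, $\Lambda$ | $C\exp(C\sigma_i^2/h^2)$, $\max(\Lambda_1,\Lambda_2)$ |
| $\mathrm{poly}(j)$ | a factor $C(j+1)^C$ |

**Lemma A.1.** *If $\mathbb B$ is large enough, then for every $j_*$,*
$$W(M)\le C2^{-j_*}+C\sum_{j\le j_*}h\|\delta_M\|_{L^1(\mathbb B)}.$$

Call a kernel $\mathsf k(Z,y)$ *$(a,f)$-controlled on $S$* if $\int_S|\mathsf k(z,y)|\,dy\le a$ for all $z$, and if $|\mathsf k(z,y)|\le ah^{-d}$ and $\mathbb E|\mathsf k(Z,y)|\le af(y)$ for $y\in S$.

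**Lemma A.2.** *Let $\xi,\xi'$ be centred averages, over independent i.i.d. samples of sizes $n_1,n_2\ge n_0$, of kernels that are $(a,f)$- and $(a',f')$-controlled on $S$. Let $w$ vanish off $S$ and satisfy*
$$w\le1/\nu,\qquad fw\le B,\quad f'w\le B,\qquad h^{-d}\textstyle\int ff'w^2\le V.$$
*Put $u=B/n_0+\kappa/n_0^2$. Then for $\ell\ge2$ and deterministic $v$,*
$$\|\langle v,\xi\rangle_w\|_{L^\ell}\le Ca\ell\sqrt u\,\|v\|_w,\qquad\|\langle\xi,\xi'\rangle_w\|_{L^\ell}\le Caa'\Big\{\sqrt{\frac{\ell V}{n_1n_2}}+\ell^2u\Big\}.$$

For $S\subset\mathbb B$ and $0<b\le1$, define the matrix norm $\|E\|_{S,b}=\max\{\|E\|,\ \sup_{y\in S}|Ey|/b\}$. For a finite set $\mathcal S$ of matrices, let $N_{\mathcal S}(y)$ be the largest number of $b$-separated points in $\{My:M\in\mathcal S\}$.

**Lemma A.3.** *Let $\mathcal M_1$ be a finite set of matrices of norm at most $C$, and let $N\ge2$. There is a subset $\mathcal S\subset\mathcal M_1$ of size at most $CN^d\log(2/b)$ such that, for $S=\{y\in\mathbb B:N_{\mathcal S}(y)<N\}$, the set $\mathcal M_1$ is covered by $CN^d$ balls of radius $C$ in $\|\cdot\|_{S,b}$.*

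**Lemma A.4.** *Let $0<w\le1$. There is a set $\mathcal V$ of at most $(2/h)^C$ unit vectors of $L^2(w)$ such that, for all $M$ and all $\xi\in L^2(w)$,*
$$|\langle\delta_M,\xi\rangle_w|\le C\big\{\|\delta_M\|_w+h^dW(M)\big\}\Big\{\max_{v\in\mathcal V}|\langle v,\xi\rangle_w|+h^{d^2}\|\xi\|_w\Big\}.$$

For the lower bound, fix a closed cube $\mathcal C\subset\mathcal K$ and linearly independent points $z_1,\dots,z_d\in\mathcal K\setminus\mathcal C$. The *anchored version* of a distribution $F_0$ on $\mathcal C$ is $F=\sum_{a=1}^d2\cdot3^{-a}\delta_{z_a}+3^{-d}F_0$, where $\delta_z$ is a point mass. Its second moment matrix is at least $\lambda_0(d)I$, so $F\in\mathcal F(\lambda_0(d))$.

**Lemma A.5.** *Anchored versions satisfy $\delta_\square(F,G)\ge cW_1(F_0,G_0)$.*

**Lemma A.6.** *Let $0<a\le b/100$. A Markov kernel depending only on $b$ maps $\mathrm{Poi}(ab)$ to $N(a+b,1)$. A Markov kernel depending only on $a$ maps $N(a+b,1)$ to $\mathrm{Poi}(ab)$. Each has total variation error at most $3e^{-b^2/16}$.*

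### A.1 Proof of the Upper Bound in Theorem 3.1

**Step 1: setting.** Take $F$ and $G$ canonical, and equal under $H_0$. Apply Theorem 3.2(a) to each graph with error $\gamma/8$, and condition on the matrices $L,L'$. We are in the setting of Section 2.1, with $\mu$ and $\mu'$ the images of $F$ under $L$ and of $G$ under $L'$. Split each sample into five blocks of equal size.

Let $\mathcal M$ be an $n^{-10d}$-net, of size at most $n^C$, of
$$\{M:\|M\|\le C,\ \|M^\top JM-J\|\le Cn^{-1/2}\}.$$
This set contains $L'L^{-1}$. So under $H_0$ some $M_*\in\mathcal M$ has $W(M_*)\le Cn^{-10d}$. The matrices $L$ and $M^{-1}L'$ are bounded and preserve $J$ up to $Cn^{-1/2}$. An optimal coupling therefore gives
$$\delta_\square(F,G)\le C\{W(M)+n^{-1/2}\}\qquad(M\in\mathcal M).\tag{A.1}$$

Put $K_1=n\sqrt m$ and $K_2=m\sqrt n$. By the definition of $r$, we have $K_ir^d\ge1$, and $x=1/(D_ir^2)$ satisfies $x\le\log\{e+(K_ir^d)^{2/d}x\}$. Also $r^2\ge\max(n^{-1},n^{-4/d})\ge n^{-1/2-2/\max(d,4)}$. Hence
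$$\sigma_i^2/r^2\le C\log(eK_ir^d)\le C\log n.$$
We use the levels $0\le j\le j_*$, where $h_*=2^{-j_*}\in[C_0r,2C_0r)$. If $C_0$ is large enough, then at every level
$$\Lambda_i\le C(K_ih^d)^{\eta/200}\le Cn^{3\eta/200}.\tag{A.2}$$

Let $g$ be the convolution of $(1+|x|)^{-d-1}$ with a nonnegative Schwartz function of integral one whose spectrum lies in the unit ball. Then $g\asymp(1+|x|)^{-d-1}$, $g*\phi=g$ and $g*g\le Cg$. Put
$$f=\mu*g_h,\qquad f_M=\mu_M*g_h.$$
Integration by parts in the Fourier integral gives $|k(z,y)|\le\Lambda_1g_h(y-z)$. It also gives
$$k_M(z,y)=h^{-d}\Phi\big(M,(My-z)/h\big),\tag{A.3}$$
where all derivatives of $\Phi(M,x)$ of order at most $d^2$ are bounded by $\Lambda_2g(x)$.

We have $g(x+x')\le Cg(x)(1+|x'|)^{d+1}$. So, after enlarging the constants in $\Lambda_i$, the kernel $k$ is $(\Lambda_1,f)$-controlled and $k_M$ is $(\Lambda_2,f_M)$-controlled. The same holds for their convolutions with $g_h$.

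**Step 2: screening.** Put $\omega(x)=h^{-d}(1+|x|/\bar h)^{-d-1}$. Let $\hat\theta_1(x)$ and $\hat\theta_2(x)$ be the averages of $\omega(x-Z_i')$ over the first two blocks, and let $\theta$ be their common mean. Since $\bar h\ge\max(h,\sigma_2)$, we have $\theta(My)\ge cf_M(y)$. The functions $f,f_M,\theta,\hat\theta_1$ change by bounded factors over distance $h$. Define
$$w_M(y)=1/\{\nu+\hat\theta_1(My)\}.$$

The summands of $\hat\theta_1$ lie in $[0,h^{-d}]$, and $h^{-d}/m\le\nu$. Chernoff's bound gives $\mathbb P\{\hat\theta_1(x)\le\theta(x)/2\}\le e^{-c\theta(x)/\nu}$. Take a union bound over a grid of mesh $h$ and over the levels. With probability at least $1-\gamma/16$,
$$f_Mw_M\le C(j+1)\quad\text{on }\mathbb B,\text{ for all }M\text{ and }j.$$
Condition on such a $\hat\theta_1$.

Let $\rho(M,M')=\|f-f_M\|_{w_{M'}}$ and $\bar\rho=\rho(M,M')+\rho(M',M')$. Either choice of $\tilde f\in\{f,f_M\}$ satisfies $\|\tilde f-f_{M'}\|_{w_{M'}}\le\bar\rho$. Since $w_{M'}\le1/\nu$, it follows that
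$$h^{-d}\int_{\mathbb B}(\tilde fw_{M'})^2\le C\kappa(j+1+\bar\rho^2),\qquad\sup_{\mathbb B}\tilde fw_{M'}\le C(j+1+\sqrt\kappa\,\bar\rho).\tag{A.4}$$
For the second bound, compare the value at a point with the average over a ball of radius $h$.

Divide the third blocks into $\lceil\log^2n\rceil$ parts. From each part form the unbiased estimate $\langle\hat\delta_M^{(1)}*g_h,\ \hat\delta_M^{(2)}*g_h\rangle_{w_{M'}}$ of $\rho(M,M')^2$. Apply Lemma A.2 with $\ell=2$, using (A.4) and $\sqrt\kappa/n\le n^{-\eta/2}$. The root mean squared error is at most
$$C\Lambda^2(\log n)^Cn^{-\eta/4}(1+\bar\rho^2).$$
Let $\hat\rho^2(M,M')$ be the median of these estimates, and put $\zeta=n^{-\eta/5}$. By (A.2), Chebyshev's inequality and Hoeffding's inequality, with probability $1-o(1)$,
$$|\hat\rho^2(M,M')-\rho(M,M')^2|\le\zeta(1+\bar\rho^2)\quad\text{for all }M,M'\in\mathcal M\text{ and all }j.$$

Choose $M_0$ with $\hat\rho^2(M_0,M_0)\le2\zeta$ at all levels, and reject if there is none. Put $w_0=w_{M_0}$ and
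$$\mathcal M_1=\{M\in\mathcal M:\hat\rho^2(M,M_0)\le2\zeta\text{ at all levels}\}.$$
On the event above, $M_0$ exists and $M_*\in\mathcal M_1$ under $H_0$. Under either hypothesis, every $M\in\mathcal M_1$ satisfies
$$\|f-f_M\|_{w_0}^2\le4\zeta,\qquad\max(f,f_M)\,w_0\le B:=C(j+1+\sqrt{\kappa\zeta}).\tag{A.5}$$
Condition on the third blocks as well. Put $u=B/n+\kappa/n^2$, so that $u\le C(j+1+\sqrt{\kappa\zeta})/n$.

**Step 3: weights.** Fix a level, and let $i_*$ be the least integer with $2^{i_*}\ge j+2$. Apply Lemma A.3 with $b=\bar h$ and $N=2,4,\dots,2^{i_*}$. Let $\mathcal M_2$ consist of $M_0$ and all the resulting subsets, so that $|\mathcal M_2|\le\mathrm{poly}(j)$. Define $w$ by
$$\frac1{w(y)}=\frac1{w_0(y)}+\sum_{M\in\mathcal M_2}\hat\theta_2(My).$$
Then $\int_{\mathbb B}1/w\le I_j:=C\nu+\mathrm{poly}(j)(\bar h/h)^d$.

Partition $\mathbb B$ into the sets $S_i=\{2^i\le N_{\mathcal M_2}<2^{i+1}\}$ for $0\le i<i_*$, and $S_{i_*}=\{N_{\mathcal M_2}\ge2^{i_*}\}$. Put $V_i=\kappa\zeta+h^{-d}\int_{S_i}(fw)^2$. We claim that
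$$\mathbb EV_i\le C\kappa2^{-i}.\tag{A.6}$$

To see this, let $\Delta=\sum_{M\in\mathcal M_2}|f-f_M|$. By (A.5), the points where $f\le2\Delta$ contribute at most $4\kappa\|\Delta\|_{w_0}^2\le\mathrm{poly}(j)\kappa\zeta$ to $V_i$, which is $o(\kappa2^{-i})$.

At any other $y\in S_i$, choose $2^i$ matrices of $\mathcal M_2$ whose images of $y$ are $\bar h$-separated. Let $Y$ be the sum of $\hat\theta_2(My)$ over these matrices. By the separation, $Y$ is an average of i.i.d. terms in $[0,Ch^{-d}]$, so $\operatorname{Var}Y\le C\nu\,\mathbb EY$. Also $\mathbb EY\ge c2^if(y)$. Chebyshev's inequality gives
$$\mathbb E\,w(y)^2\le\mathbb E(\nu+Y)^{-2}\le\frac C{\nu\,\mathbb EY}\le\frac{C2^{-i}}{\nu f(y)}.$$
Multiplying by $h^{-d}f(y)^2$ and integrating proves (A.6).

By (A.5), we also have $h^{-d}\int_{S_i}(f_Mw)^2\le CV_i$ for every $M\in\mathcal M_1$.

**Step 4: uniform control of the noise.** From the last two blocks form
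$$\hat\delta_M^{(t)}=\delta_M+\xi_t-\xi_t^M,\qquad t=1,2,$$
where $\xi_t$ and $\xi_t^M$ are the centred averages of $k$ and $k_M$.

Call a set $\{M'+\sum_{l\le d^2}s_lE_l:|s_l|\le1\}$ an *$S$-box* if $M'\in\mathcal M_1$ and $\|E_l\|_{S,h}\le c$. By Auerbach's lemma, every $\|\cdot\|_{S,h}$-ball of radius $c$ centred in $\mathcal M_1$ lies in an $S$-box. For a smooth function $U$ on a box, with real or Hilbert space values, the fundamental theorem of calculus gives
$$\sup|U|\le C\sum_{\mathbf a\in\{0,1\}^{d^2}}\int|\partial_s^{\mathbf a}U|\,ds.$$
By (A.3), each $\partial_s^{\mathbf a}k_M$ is $(C\Lambda_2,f_{M'})$-controlled on $S$, throughout the box. So the bounds of Lemma A.2 for the weight $w1_S$ hold, up to a constant, for suprema over an $S$-box.

For $i<i_*$, Lemma A.3 shows that $\mathcal M_1$ is covered by $e^{\ell_i}$ $S_i$-boxes, with $\ell_i=C\{i+\log(e\bar h/h)\}$. It is always covered by $Ch^{-d^2}$ $\mathbb B$-boxes, so we may take $\ell_{i_*}=C(j+1)\le C2^{i_*}$. Thus
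$$\sum_i\sqrt{\ell_i2^{-i}}\le C\sqrt{\log(e\bar h/h)}\le C\Lambda.$$

The maximum of $e^\ell$ random variables has $L^\ell$ norm at most $e$ times the largest of their $L^\ell$ norms. Apply Lemma A.2 on each $S_i$, given $w$, and then use (A.6). Take $\ell=\ell_i$ for the three terms that involve $M$, and $\ell=2$ for $\langle\xi_1,\xi_2\rangle_w$. For $Q_j=\max_{M\in\mathcal M_1}|\langle\xi_1-\xi_1^M,\ \xi_2-\xi_2^M\rangle_w|$ we obtain
$$\mathbb EQ_j\le Ct_j,\qquad t_j:=\Lambda_1^2\frac{\sqrt\kappa}n+\Lambda^3\Big\{\sqrt{\frac\kappa{nm}}+\mathrm{poly}(j)\,u\Big\}.\tag{A.7}$$

Next, let $\Xi_j$ be the maximum of the last factor in Lemma A.4 over $\xi\in\{\xi_t,\xi_t^M:t=1,2,\ M\in\mathcal M_1\}$. Its first term is bounded by Lemma A.2 with $\ell=C(j+1)$, using $\mathbb B$-boxes. For its second term, $\mathbb E\sup\|\xi\|_w^2\le C\Lambda^2\kappa/n$ on each of the $Ch^{-d^2}$ boxes, and $h^{d^2}\kappa\le1$. Hence
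$$\mathbb E\,\Xi_j^2\le\mathrm{poly}(j)\Lambda^2u\le Ct_j.\tag{A.8}$$

**Step 5: the test.** Put $c_j=h^2I_j\{1+\min(j,j_*-j)\}^2$ and
$$\mathcal E(M)=\sum_jc_j\|\delta_M\|_w^2,\qquad\hat{\mathcal E}(M)=\sum_jc_j\langle\hat\delta_M^{(1)},\hat\delta_M^{(2)}\rangle_w.$$
Lemma A.1 and two applications of the Cauchy–Schwarz inequality give
$$W(M)^2\le Ch_*^2+C\mathcal E(M).\tag{A.9}$$
Note that $\sum_jc_jh^{2d}\le C$. By Lemma A.4 and (A.9), every $M\in\mathcal M_1$ satisfies
$$|\hat{\mathcal E}(M)-\mathcal E(M)|\le C\big\{\sqrt{\mathcal E(M)}+h_*\big\}\Big(\sum_jc_j\Xi_j^2\Big)^{1/2}+\sum_jc_jQ_j\le\tfrac12\mathcal E(M)+\mathcal R.$$
Here $\mathcal R$ does not depend on $M$, and $\mathbb E\mathcal R\le Ch_*^2+C\sum_jc_jt_j$ by (A.7) and (A.8).

We show that $\sum_jc_jt_j\le Ch_*^2$ by considering three groups of levels. Since $h\ge n^{-1/2}$, the inequality $h^{-d}>m$ can hold only if $d\ge3$.

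(i) Suppose $h^{-d}\ge mn^{\eta/4}$. Then $\kappa=m$, and $I_j\le C\nu$ because $\bar h/h\le C\sqrt{\log n}$. By (A.2),
$$I_jt_j\le\frac{C\Lambda_1^2}{K_1h^d}+\frac{C\Lambda^3}{K_2h^d}+\frac{\mathrm{poly}(j)\Lambda^3\sqrt\zeta}{K_1h^d}\le C(K_1h^d)^{-5/6}\le C(h_*/h)^{5/2}.$$
Thus $c_jt_j\le Ch_*^2(1+j_*-j)^22^{-(j_*-j)/2}$, and these terms sum to at most $Ch_*^2$.

At all other levels,
$$c_jt_j\le\mathrm{poly}(j)\Lambda^3(\bar h/h)^d\,h^2\,\nu\sqrt\kappa/n,\qquad\nu\sqrt\kappa/n\le n^{-\eta/4}.$$

(ii) Suppose such a level has $h\le\max(\sigma_1,\sigma_2)$. Then $h\le Ch_*\sqrt{\log n}$. By (A.2) these levels contribute $o(h_*^2)$ in total.

(iii) At the remaining levels, $\Lambda\le C$ and $\bar h=h$.

- If $h^{-d}\le m$, the term is at most $\mathrm{poly}(j)h^{2-d/2}/n$. For $d\le3$ these terms sum to $O(1/n)$. For $d\ge4$ each is at most $\mathrm{poly}(j)K_1^{-2/d}(m/n^2)^{1/2-1/d}$.
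- If $h^{-d}>m$, the term is at most $\mathrm{poly}(j)K_1^{-2/d}(K_1h^d)^{2/d-1}$, and $K_1h^d\ge n^{\eta/4}$.

The total for this group is $O(1/n)+o(K_1^{-2/d})$.

Choose $C_1\ge1$ with $\mathbb P(\mathcal R>C_1h_*^2)\le\gamma/8$, and reject if $\min_{\mathcal M_1}\hat{\mathcal E}>2C_1h_*^2$. Under either hypothesis the exceptional events have total probability at most $\gamma/2$. Outside them, the test accepts under $H_0$, because $\mathcal E(M_*)=o(1/n)$. Conversely, acceptance implies $\mathcal E(M)\le6C_1h_*^2$ for some $M$. Then $\delta_\square(F,G)\le Cr$ by (A.9) and (A.1). ∎

### A.2 Proof of the Lower Bound in Theorem 3.1

We use anchored distributions. A noisy sample from $F$ can be simulated from a noisy sample from $F_0$. By Theorem 3.2(b) and Lemma A.5, it therefore suffices to treat the following problem. We see $n$ draws from $F_0$ and $m$ draws from $G_0$, with Gaussian errors of variances $c/D_1$ and $c/D_2$. We test $F_0=G_0$ against $W_1(F_0,G_0)\ge cr$.

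For the term $n^{-1/2}$, let $G_0$ be uniform on two fixed points, and let $F_0$ move mass $cn^{-1/2}$ from one to the other. The $n$-fold products are then close in total variation.

Now fix $i\in\{1,2\}$, and put $K=K_i$ and $\sigma^2=c/D_i$. We prove the bound $c\Psi(D_i,K)$.

**The construction in one cell.** Divide $\mathcal C$ into $k$ cubes of side $b\asymp k^{-1/d}$, and let $s\ge1$ be an integer. In a cell with centre $x$, consider the point $x+(b/4)\cos(\pi l/s)e_1$. Let $\pi_+$ be its law when $l$ is uniform on the even residues modulo $2s$, and $\pi_-$ its law when $l$ is uniform on the odd residues. Put $\pi_0=(\pi_++\pi_-)/2$.

The laws $\pi_\pm$ have equal moments of order less than $s$. Under either one, the mean distance to the support of the other is at least $cb/s$.

After convolution with the noise, write these laws as $\tilde\pi_\pm=(1\pm\chi)\tilde\pi_0$. Then $|\chi|\le1$ and $\int\chi\,d\tilde\pi_0=0$. Let $\tau=\int\chi^2d\tilde\pi_0$, computed for sample $i$. Always $\tau\le1$. If $b\le\sigma\sqrt s/5$, the Hermite expansion of the shifted Gaussian density gives
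$$\tau\le d_{\rm TV}(\tilde\pi_+,\tilde\pi_-)\le\sum_{l\ge s}\frac{(b/\sigma)^l}{\sqrt{l!}}\le2e^{-s}.\tag{A.10}$$

**The case $K\sigma^d\ge n^{\eta/4}$.** Take $s=\lceil2\log m\rceil$ and $b\asymp\sigma\sqrt s$ as in (A.10), which Assumption 2 permits. Give all cells equal mass. Under the null, use $\pi_+$ in every cell for both samples. Under the alternative, use $\pi_-$ for sample $i$. The total variation distance is at most $2/m$. The separation is at least $c\sigma/\sqrt{\log n}\ge c\Psi(D_i,K)$.

**The case $K\sigma^d<n^{\eta/4}$.** If $K\sigma^d\le1$, take $s=1$ and $k$ of the order of a large multiple of $K$. Otherwise take $s=\lceil C\log(eK\sigma^d)\rceil$ and $b\asymp\sigma\sqrt s$ as in (A.10). With either choice, $b/s\asymp\Psi(D_i,K)$, and $\tau K^2/k^2$ can be made smaller than any given constant. Since $K\ge mn^{\eta/2}$, we also have $\varrho:=m/k\le1/2$.

Independently for each cell, call it *heavy* with probability $\varrho$ and *light* otherwise, and draw a uniform sign $\epsilon$. In both distributions a heavy cell has mass $1/m$ and shape $\pi_0$. A light cell has mass $1/k$, and its shapes in $(F_0,G_0)$ are as follows.

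| | null | alternative |
|---|---|---|
| $i=1$ | $(\pi_0,\pi_0)$ | $(\pi_\epsilon,\pi_0)$ |
| $i=2$ | $(\pi_\epsilon,\pi_\epsilon)$ | $(\pi_\epsilon,\pi_{-\epsilon})$ |

Normalize by the common total mass, which is at least one. With probability $1-o(1)$ the light cells carry at least a tenth of it. Under the alternative, integrating the distance to the support of $F_0$ against $G_0$ then gives $W_1(F_0,G_0)\ge cb/s$.

We give the observer more information. Draw Poisson processes whose intensities are $2n$ and $2m$ times the unnormalized measures, add the noise, and reveal the cell of each point. With probability $1-o(1)$ these processes contain the required samples. The cells are now independent.

Let $(a,a')$ be the two counts in a cell. Their law is $P_H=\mathrm{Poi}(2n/m)\otimes\mathrm{Poi}(2)$ if the cell is heavy. If it is light, their law satisfies $P_L(a,a')\le e^4\varrho^{a+a'}P_H(a,a')$. Take densities with respect to products of the laws $\tilde\pi_0$. The null density is at least $\varrho P_H$, and the two densities differ by $(1-\varrho)P_LU$, where $U$ is as follows.

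For $i=1$, $U$ is the sum of the products of $\chi$ over the nonempty even subsets of the first sample. For $i=2$, it is twice the sum of such products over the subsets that contain an odd number of points from each sample. These products are orthogonal, so $\|U\|_2^2\le4\cdot2^{a+a'}\tau$. Moreover $U=0$ unless $a\ge2$ when $i=1$, and unless $a,a'\ge1$ when $i=2$. The $\chi^2$-divergence for one cell is therefore at most
$$C\tau\varrho^3\,\mathbb E_{P_H}\big[2^{a+a'};\,U\not\equiv0\big]\le C\tau\varrho^3(n/m)^{3-i}=C\tau K^2/k^3.$$
Over all cells it is at most $\exp(C\tau K^2/k^2)-1$, which is as small as we wish. So no test has total error at most $\gamma$. ∎

### A.3 Proof of Theorem 3.2

**Part (a).** Take disjoint vertex sets $V_0,V_1,V_2$ of size $s=2\lfloor n/6\rfloor$. All bounds in probability below are uniform in $F$.

*A preliminary embedding.* Let $\mathbf X_0$ hold the latent positions in $V_0$. Let $U$ hold the $d$ eigenvectors of $\mathbf A_{V_0V_0}$ whose eigenvalues are largest in modulus. We use Theorem 5.2 of Lei and Rinaldo (2015): an independent-edge graph on $s$ vertices, with edge probabilities at most $\alpha$ and $s\alpha\ge c\log s$, is within $C\sqrt{s\alpha}$ of its mean in spectral norm, with probability at least $1-1/s$.

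The nonzero eigenvalues of $\alpha\mathbf X_0J\mathbf X_0^\top$ have modulus at least $cD$ with probability $1-o(1)$. By the Davis–Kahan theorem, $L_0=s^{-1/2}U^\top\mathbf X_0J$ then has singular values in $[c,\lambda^{-1/2}]$.

For $j\in V_1$, the vector $(\alpha\sqrt s)^{-1}U^\top\mathbf A_{V_0,j}$ has conditional mean $L_0X_j$ and total variance at most $d/(s\alpha)$. Let $v_j$ be its projection onto the ball of radius $1/\lambda$. Then $s^{-1}\sum_j|v_j-L_0X_j|^2=O_P(1/D)$. Consequently
$$L_1:=s^{-1}\sum_{j\in V_1}v_jX_j^\top J=L_0\Sigma J+o_P(1).$$
The edges inside $V_1$ have not been used. A variance computation gives
$$\hat\Gamma:=(s^2\alpha)^{-1}\sum_{j,j'\in V_1}\mathbf A_{jj'}v_jv_{j'}^\top=L_1JL_1^\top+O_P\big((nD)^{-1/2}\big).$$
With probability $1-o(1)$ we can therefore compute a bounded matrix $H$ with $H\hat\Gamma H^\top=J$. The matrix $L=HL_1$ has the stated properties.

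Divide $V_1$ into pairs by repeatedly removing two vertices whose vectors $v_j$ are closest. Among $t$ points of a bounded set, two are within $Ct^{-1/d}$. Hence
$$\Delta:=s^{-1}\sum_{\text{pairs}}\big(|v_j-v_{j'}|^2+|X_j-X_{j'}|^2\big)\le C\big\{n^{-2/\max(d,4)}+1/D\big\}$$
with probability at least $1-\gamma/4$. Condition on all latent positions and edges in $V_0\cup V_1$. The rows $\mathbf A_{i,V_1}$, $i\in V_2$, are then i.i.d. We process each row separately, and we argue given $X_i$.

*From edges to Poisson counts.* Put $T=c_1\min\{D,n^{1/2+2/\max(d,4)}\}$, with $c_1$ small. Use $2d$ labels $(l,\pm)$, and let $\pi_j$ be the probability vector with entries $(1\pm\lambda v_{jl})/(2d)$. Proceed as follows.

1. Keep each pair of $V_1$ with probability $1/2$.
2. Retain each edge from $i$ to a kept vertex $j$ with probability $2T/(s\alpha)$, and give it a label drawn from $\pi_j$.
3. Count the labels, and add an independent $\mathrm{Poi}(T)$ variable to each count.

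Call the resulting vector $N$. With $b_j=(2T/s)(X_j^\top JX_i)\pi_j$, its mean is $\vartheta=T\mathbf 1+\frac12\sum_jb_j\in[T,2T]^{2d}$. In particular
$$\vartheta_{l,+}-\vartheta_{l,-}=(\lambda T/d)(L_1X_i)_l.\tag{A.11}$$

We have $\mathbb E\prod_l(1+z_l)^{N_l}=e^{\vartheta\cdot z}R(z)$, where
$$R(z)=\prod_{\text{pairs}}e^{-x}\Big(1+x+\frac{x^2-y^2}2\Big),\qquad x=\frac{(b_j+b_{j'})\cdot z}2,\quad y=\frac{(b_j-b_{j'})\cdot z}2.$$
The Taylor coefficients in $z$ of $e^{-\vartheta\cdot z}\prod_l(1+z_l)^{N_l}$ are the Charlier polynomials. They form an orthogonal basis for $\bigotimes_l\mathrm{Poi}(\vartheta_l)$, with squared norms $\vartheta^{\mathbf k}/\mathbf k!$. Parseval's identity, used as in Zacharovas and Hwang (2010), gives
$$\chi^2\Big(N\,\Big\|\,\bigotimes\nolimits_l\mathrm{Poi}(\vartheta_l)\Big)=\mathbb E\big|R(\xi/\sqrt\vartheta)-1\big|^2,$$
where $\xi$ is a standard complex Gaussian vector.

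At this argument, $|x|,|y|\le t:=2\sqrt T|\xi|/s$ and $\sum_{\text{pairs}}|y|^2\le CT\Delta|\xi|^2/s$. Each factor of $R$ has modulus at most $e^{Ct^2}$, and differs from one by at most $C(|y|^2+t^3)e^{Ct^2}$. Therefore
$$|R-1|\le C\Big(\frac{T\Delta}s|\xi|^2+\frac{T^{3/2}}{s^2}|\xi|^3\Big)e^{CT|\xi|^2/s}.$$
Since $T\le c_1n$, the divergence is at most $Cc_1^2/n$. For small $c_1$, all $s$ count vectors may thus be replaced by Poisson vectors, with total variation error at most $\gamma/4$.

*From Poisson counts to Gaussian vectors.* Apply the first kernel of Lemma A.6 to each count, with $b^2=\max(200T,32\log n)\le CT$. The total error is $o(1)$. After a known affine change we have independent variables $N(\vartheta_l,b^2)$. By (A.11), their rescaled differences equal $L_1X_i$ plus isotropic Gaussian noise of known variance at most $C/T$. Multiply by $H$, and add independent Gaussian noise to bring the covariance to $\sigma^2I$.

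**Part (b).** Choose a nondegenerate simplex whose vertices $s_0,\dots,s_d$ lie within $1/10$ of $e_1/2$. Then $s_l^\top Js_{l'}\in[0,1/2]$. Let $\mathcal K$ be a closed ball in its interior. The barycentric coordinates $\theta_l(x)$ are at least $c$ on $\mathcal K$.

The graph can be generated as in a mixed-membership model (Airoldi et al., 2008). First draw an Erdős–Rényi graph with edge probability $\alpha/2$. For each of its edges $ij$, draw fresh labels $l\sim\theta(X_i)$ and $l'\sim\theta(X_j)$, and keep the edge with probability $2s_l^\top Js_{l'}$. The Erdős–Rényi graph has maximum degree at most $8D$ with probability $1-o(1)$. So it suffices to produce $\lceil8D\rceil$ independent labels for each vertex.

From $X_i+N(0,\sigma^2I)$, an affine map and added noise give independent variables $N(\theta_l(X_i),C\sigma^2)$ for $0\le l\le d$. Rescale and shift them, and apply the second kernel of Lemma A.6 with $a$ a small multiple of $1/\sigma$. This gives independent $\mathrm{Poi}(c\theta_l(X_i)/\sigma^2)$ counts, with error $Ce^{-c/\sigma^2}$. Listed in random order, they form a $\mathrm{Poi}(c/\sigma^2)$ number of i.i.d. labels from $\theta(X_i)$.

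If $\sigma^2D$ is a small enough constant, the errors sum to $o(1)$, and every vertex has enough labels with probability $1-o(1)$. ∎

### A.4 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** In the dual formula for $W_1$ we may take a 1-Lipschitz function $u$ with $|u|\le C$. Up to a uniform error $C2^{-j_*}$,
$$u=u*\phi_2+\sum_{1\le j\le j_*}u*(\phi_{2h}-\phi_{4h}).$$
The term at level $j$ is bounded by $Ch$, and convolution with $\phi_h$ leaves it unchanged. This proves the inequality with $\mathbb R^d$ in place of $\mathbb B$.

Let $R$ be the radius of $\mathbb B$. For $|y|>R\ge2|x|$ we have $|\nabla\phi_h(y-x)|\le C|y|^{-d-1}$. So the integral of $|\delta_M|$ outside $\mathbb B$ is at most $CW(M)/R$. For large $R$ these terms are absorbed by the left side. ∎

**Proof of Lemma A.2.** We have $\|\mathsf k(z,\cdot)\|_w\le a\sqrt\kappa$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle v,\mathsf k(Z,\cdot)\rangle_w^2\le a^2\int fv^2w^2\le a^2B\|v\|_w^2.$$
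Bernstein's inequality gives the first bound.

Let $H(z,z')=\langle\mathsf k(z,\cdot),\mathsf k'(z',\cdot)\rangle_w$. The same two estimates give $\|H\|_\infty\le aa'\kappa$, and they bound the $L^2$ operator norm by $\|H\|_{\rm op}\le aa'B$. Also $H^2\le aa'h^{-d}\int|\mathsf k\mathsf k'|w^2$. Hence $\mathbb EH^2\le(aa')^2V$, and the conditional second moment of $H$ given either variable is at most $H_*^2:=(aa')^2\kappa B$. Centring $H$ in each variable changes these bounds only by constant factors.

The inequality of Giné, Latała and Zinn (2000, Theorem 3.3) for decoupled degenerate $U$-statistics gives
$$\|\langle\xi,\xi'\rangle_w\|_{L^\ell}\le C\Big\{\sqrt{\frac{\ell\,\mathbb EH^2}{n_1n_2}}+\frac{\ell\|H\|_{\rm op}}{n_0}+\frac{\ell^{3/2}H_*}{n_0^{3/2}}+\frac{\ell^2\|H\|_\infty}{n_0^2}\Big\}.$$
Each of the last three terms is at most $aa'\ell^2u$. ∎

**Proof of Lemma A.3.** For a subset $\mathcal S$, with its associated set $S$, let $K$ be the closed symmetric convex hull of $S^+=S\cup\{|y|\le b\}$. Then $\|E\|_{S,b}=\sup_{y\in K}|Ey|/b$.

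Choose $y_1,\dots,y_d\in S^+$ whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, every point of $S^+$ is a combination of them with coefficients in $[-2,2]$. Each set $\{My_i:M\in\mathcal S\}$ is covered by $\max(N,C)$ balls of radius $b$. So $\mathcal S$ splits into at most $P=\lceil\max(N,C)\rceil^d$ classes, each of $\|\cdot\|_{S,b}$-diameter at most $4d$.

Start with $\mathcal S=\emptyset$. Whenever $\mathcal M_1$ contains $P+1$ matrices at mutual $\|\cdot\|_{S,b}$-distances greater than $8d^2$, add them to $\mathcal S$. The new body $K'$ lies in $K$, and two of the added matrices are within $4d$ in the new norm. Hence in some direction the width of $K'$ is at most $1/(2d)$ times the width of $K$.

A central slab of relative width $t$ holds at most a fraction $dt$ of the volume of a symmetric convex body. Indeed, the central section is the largest, and the body contains the two cones over it. So each step at least halves the volume.

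The volume stays in $[cb^d,C]$, so there are at most $C\log(2/b)$ steps. At the end, $P$ balls of radius $8d^2$ cover $\mathcal M_1$. ∎

**Proof of Lemma A.4.** In the Fourier integral for $\phi_h$, replace the exponential by its Taylor polynomial of degree $s=\lceil C/h\rceil$. On the relevant bounded set, this changes $\phi_h$ and its gradient by at most $Ch^{-d-1}e^{-1/h}$. The resulting function $\tilde\delta_M$ therefore satisfies
$$\|\delta_M-\tilde\delta_M\|_w\le Ch^{d+d^2}W(M).$$
It lies in the space of polynomials in $y$ of degree at most $s$, whose dimension is $N\le Ch^{-d}$. Its coordinates $x_1,\dots,x_N$ in a $w$-orthonormal basis are polynomials of degree at most $s$ in the entries of $M^{-1}$.

Let $t=\lceil2\sqrt Nh^{-d^2}\rceil$. Consider the polynomials $x_a-(l/t)x_{a'}$, for $a,a'\le N$ and integers $|l|\le t$. Their signs determine a coordinate of largest modulus, its sign, and all ratios to it within $1/t$. They therefore determine the direction of $\tilde\delta_M$ to within $h^{d^2}$.

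A family of $P$ polynomials of degree at most $s$ in $d^2$ variables has at most $(CPs)^{d^2}$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Let $\mathcal V$ contain one direction for each pattern that occurs. Then
$$|\langle\tilde\delta_M,\xi\rangle_w|\le\|\tilde\delta_M\|_w\Big\{\max_{v\in\mathcal V}|\langle v,\xi\rangle_w|+h^{d^2}\|\xi\|_w\Big\},$$
and the lemma follows from the two displays. ∎

**Proof of Lemma A.5.** Take a coupling $(X,Y)$ for which the supremum in Definition 2.3 equals $\epsilon$. We may assume $\epsilon$ is small. Integrating the difference of kernels against the bounded coordinate functions of $x'$ gives
$$\mathbb E\big|\Sigma JX-\mathbb E[XY^\top]JY\big|\le C\epsilon.$$
So $\mathbb E|X-MY|\le C\epsilon$ for some matrix $M$.

We show by induction on $a$ that $|Mz_a-z_a|\le C\epsilon$, and that the events $\{X=z_a\}$ and $\{Y=z_a\}$ differ by probability at most $C\epsilon$. Suppose this holds for all smaller indices. The mass outside $\{z_1,\dots,z_a\}$ is $3^{-a}$, so $\mathbb P(X=Y=z_a)\ge3^{-a}-C\epsilon$. This gives the first claim. The point $z_a$ is at distance at least $c$ from the rest of the support of $F$, so $\mathbb P(Y=z_a,\,X\ne z_a)\le C\epsilon$. The two events have equal probability, which gives the second claim.

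Hence $\|M-I\|\le C\epsilon$, and $3^{-d}W_1(F_0,G_0)=W_1(F,G)\le C\epsilon$. ∎

**Proof of Lemma A.6.** Let $\varphi$ be the standard normal density and $H_k$ the monic Hermite polynomials. On $\{0,1,\dots\}\times\mathbb R$, consider the signed density
$$\pi(k,u)=e^{-ab}\frac{a^k}{k!}H_k(u)\varphi(u-b).$$
We have $\int H_k(u)\varphi(u-b)\,du=b^k$ and $\sum_ka^kH_k(u)/k!=e^{au-a^2/2}$. So the marginals of $\pi$ are $\mathrm{Poi}(ab)$ and $N(a+b,1)$. The signed conditional density of $u$ given $k$ does not involve $a$, and that of $k$ given $u$ does not involve $b$.

Replace each conditional density by its normalized positive part. The resulting total variation error is at most the mass of the negative part of $\pi$, which we now bound.

The zeros of $H_k$ are symmetric and lie in $[-2\sqrt k,2\sqrt k]$. Thus $H_k(u)\ge0$ for $u\ge2\sqrt k$, and $|H_k(u)|\le\max(|u|,2\sqrt k)^k$. The region where $k\ge b^2/16$ and $|u|\le2\sqrt k$ has $|\pi|$-mass at most
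$$\sum_{k\ge b^2/16}(2ea/\sqrt k)^k\le2e^{-b^2/16}.$$
At every other point where $\pi<0$, we have $u\le b/2$ and $\max(|u|,2\sqrt k)\le b-u$. These points have mass at most $\int_{b/2}^\infty e^{at}\varphi(t)\,dt\le e^{-b^2/16}$. ∎
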